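\documentclass[runningheads]{llncs}
\usepackage[comma,authoryear,round,sectionbib]{natbib}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}

\title{Land and Neighbor Allocation with Negative Values: A Factorial Loss from
Strategyproofness and Individual Rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Factorial Loss in Land and Neighbor Allocation}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of land to agents with additive values for plots and
neighbors, where individual rationality, Pareto optimality, and strategyproofness
are known to conflict. We measure the conflict. Take $n$ agents, any connected
layout of $n$ plots, plot values of either sign, and nonnegative neighbor values.
The best approximation of Pareto optimality by a randomized mechanism that is ex
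post individually rational and strategyproof in expectation is exactly $n!$. If a
lie may multiply an agent's utility by $\beta\in[1,n]$, the best factor is
$n!/\beta^{(1-o(1))n}$. In contrast, if the only negative value is $-\infty$, a
strategyproof and individually rational mechanism achieves a factor $O(n^2)$.
\end{abstract}

\section{Introduction}

In the land allocation problem of \citet{EPTZ20}, each agent receives a plot and
cares both about the plot and about who lives next to it. \citet{Aziz21} extended
the model with negative values and the option of receiving nothing. He proved that
no deterministic mechanism is individually rational (IR), Pareto optimal (PO), and
strategyproof (SP), whether agents can reject plots or can reject neighbors.

These theorems leave open how serious the conflict is. A lottery might come close
to Pareto optimality, or a mechanism might be nearly efficient while offering only
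a small reward for lying. We call a mechanism $\alpha$-PO if its outcome cannot be
improved by a factor $\alpha$ for all agents at once, and $\beta$-SP if no lie
multiplies an agent's expected utility by more than $\beta$. We ask which pairs
$(\alpha,\beta)$ are possible when every realized allocation must be IR.

Our main result concerns $n$ agents, any connected graph on $n$ plots, plot values
of either sign, and nonnegative neighbor values. For $1\le\beta\le n$, the best
factor $\alpha^*(\beta)$ satisfies
\begin{equation}\label{eq:main}
\frac{n!}{\beta^{\,n}}\;\le\;\alpha^*(\beta)\;\le\;\frac{n!}{\beta^{\,n-n/\ln n}}.
\end{equation}
In particular, $\alpha^*(1)=n!$. This factor is attained by assigning the plots
uniformly at random and letting dissatisfied agents leave. In the worst case, no
IR and SP mechanism makes better use of the reports. Even if a lie may gain a
factor $\sqrt n$, the loss is $(n!)^{1/2+o(1)}$.

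We prove a second lower bound in which the negative values are for neighbors: on a
cycle of $n$ plots that all have value zero, IR and SP force
$\alpha\ge (n-1)!/2^n$. Both bounds use finite negative values, which make a plot
or a neighbor acceptable only in the right company. We show that this is
necessary. If the only negative value is an outright veto, then
$\alpha<\frac32n^2$ is achievable on every plot graph. Even with vetoes alone,
however, lotteries over deterministic IR and SP mechanisms lose a factor $m$ on
$m$ plots arranged in pairs.

\paragraph{Related Work}

The closest work is that of \citet{Aziz21}. It belongs to a line of impossibility
results for IR, PO, and SP that includes \citet{AlBa94} and \citet{Sonm99}. More
recently, \citet{Wang26} identified maximal domains on which the three properties
are compatible in housing markets with limited externalities. These papers treat
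exact properties of deterministic mechanisms. \citet{HNR24} showed that SP
mechanisms for rooms and roommates cannot approximate utilitarian welfare under
unrestricted values. That objective compares utilities across agents, so their
result does not bound the distance from Pareto optimality. We know of no earlier
bound on that distance for IR and SP land allocation.

Our notion of $\alpha$-PO follows \citet{ILWM17}, and $\beta$ is the incentive
ratio of \citet{CDZ11}. \citet{MeSe15} studied trade-offs between an additive
measure of manipulability and other goals. \citet{BaEh21} showed that an SP,
envy-free, and weakly non-wasteful assignment rule cannot guarantee agents their
favorite objects with probability above $2/n$, even when the favorites are
distinct. We impose no fairness condition.

That incentives can reduce a mechanism to a lottery over very simple rules is
familiar from \citet{Gibb77} for voting and \citet{HaRo87} for bilateral trade.
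Gibbard's theorem assumes that all rankings of the outcomes can be reported.
Additive values express few of the rankings of the $n!$ allocations, so we argue
directly, which also lets us treat $\beta>1$.

\section{Preliminaries}

\paragraph{Model}

There are agents $N=\{1,\dots,n\}$, with $n\ge2$, and plots
$\V=\{v_1,\dots,v_m\}$, which are the vertices of an undirected \emph{plot graph}.
An allocation $A$ gives distinct plots to some of the agents. It is \emph{empty}
if nobody gets a plot. Agents on adjacent plots are \emph{neighbors}.

The \emph{type} of agent $i$ consists of plot values $u_i(v)$ and neighbor values
$\phi_{i,j}$, all in $\Q\cup\{-\infty\}$. A value of $-\infty$ is a \emph{veto}.
An agent without a plot has utility zero. Otherwise,
\[
U_i(A)=u_i(A(i))+\sum_{j\text{ is a neighbor of }i}\phi_{i,j}.
\]
An \emph{instance} lists a type for each agent. For fixed $N$ and a fixed plot
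graph, a \emph{mechanism} $f$ maps instances to lotteries over allocations. We
write $U_i(p)$ for expected utility under a lottery $p$, with
$0\cdot(-\infty)=0$. Whenever we restrict the values, the restriction applies to
both true types and reports.

\paragraph{Properties}

An allocation $A$ is IR if $U_i(A)\ge0$ for all $i$. Let $\alpha,\beta\ge1$. A
mechanism $f$ is
\begin{itemize}
\item \emph{IR} if, for every instance $I$, every allocation in the support of
$f(I)$ is IR;
\item \emph{$\beta$-SP} if $U_i(f(I'))\le\beta\,U_i(f(I))$ whenever $I'$ differs
from $I$ only in the type of $i$, where $U_i$ is her utility in $I$;
\item \emph{$\alpha$-PO} if at no instance $I$ is there a lottery $q$ over IR
allocations with $U_i(q)\ge\alpha\,U_i(f(I))$ for all $i$ and strict inequality
for some $i$.
\end{itemize}
We write SP for $1$-SP. An IR and $1$-PO mechanism returns only Pareto optimal
allocations, because a Pareto improvement of an IR allocation is IR.

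\section{Impossibility of Approximating PO under IR and SP}

We begin with the case in which all agents like each other equally and only the
plot values are private.

\begin{theorem}\label{thm:plots}
Suppose that $m=n$, the plot graph is connected, all neighbor values equal $1$,
and plot values are arbitrary rationals. Every IR, $\beta$-SP, and $\alpha$-PO
mechanism has
\[
\alpha\;\ge\;\prod_{\ell=1}^n\max\{1,\ell/\beta\}.
\]
In particular, $\alpha\ge n!$ if the mechanism is SP.
\end{theorem}

The idea is to make the agents compete for a sequence of prizes, each much more
valuable than the next, in a situation where any one agent can block every gain.
An agent can threaten to block unless she wins the best remaining prize. To deter
all of these threats, the mechanism must divide its probability of success among
them, and it must do so again for each prize. We state the argument as a lemma so
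that we can use it twice.

\begin{lemma}\label{lem:lower}
Let $\Pi$ be a set of permutations of $N$. Suppose that for every rational
$\eps\in(0,1)$, each agent has a \emph{flexible} type and, for each $s\in N$, a
type that \emph{insists on $s$}, such that the following hold in every instance
made of these types.
\begin{enumerate}
\item[(a)] The nonzero utility vectors of IR allocations are exactly the vectors
$(\eps^{\pi(1)},\dots,\eps^{\pi(n)})$ for those $\pi\in\Pi$ that have $\pi(i)=s$
whenever $i$ insists on $s$.
\item[(b)] In each IR allocation, an insisting agent has the same utility as her
flexible type would have.
\end{enumerate}
Then every IR, $\beta$-SP, and $\alpha$-PO mechanism satisfies
\[
\alpha\;\ge\;\frac{|\Pi|}{(n-k)!\,\beta^k}\qquad\text{for all }k\in\{0,\dots,n\}.
\]
\end{lemma}

\begin{proof}
Fix such a mechanism $f$ and fix $\eps$. For a sequence $\sigma=(i_1,\dots,i_k)$
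of distinct agents, let $I_\sigma$ be the instance in which $i_s$ insists on $s$
for $s=1,\dots,k$ and all other agents are flexible. Let $P(\sigma)$ be the
probability that $f(I_\sigma)$ yields a nonzero utility vector.

Suppose that $k<n$. For $j\notin\sigma$, let $x_j$ be the probability that $j$
gets utility $\eps^{k+1}$ under $f(I_\sigma)$. By (a), a nonzero utility vector
gives $\eps^{k+1}$ to exactly one agent outside $\sigma$, and at most $\eps^{k+2}$
to the other agents outside $\sigma$. Hence $\sum_{j\notin\sigma}x_j=P(\sigma)$,
and the expected utility of $j$ is at most $\eps^{k+1}(x_j+\eps P(\sigma))$.

If $j$ pretends to insist on $k+1$, the reported instance is $I_{\sigma j}$, where
$\sigma j$ is $\sigma$ followed by $j$. By (a) and (b), her true expected utility
is then $\eps^{k+1}P(\sigma j)$. Since $f$ is $\beta$-SP,
\begin{equation}\label{eq:step}
P(\sigma j)\le\beta\,\bigl(x_j+\eps P(\sigma)\bigr).
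\end{equation}
Summing over $j$ gives
$\sum_{j\notin\sigma}P(\sigma j)\le\beta(1+n\eps)P(\sigma)$. By induction, for
every $k\le n$,
\begin{equation}\label{eq:sum}
\sum_{\sigma\text{ of length }k}P(\sigma)\le\beta^k(1+n\eps)^k.
\end{equation}

Call $\sigma=(i_1,\dots,i_k)$ \emph{extendable} if some $\pi\in\Pi$ has
$\pi(i_s)=s$ for all $s\le k$. We claim that $P(\sigma)\ge1/\alpha$ for every
extendable $\sigma$.
\begin{enumerate}
\item If $P(\sigma)=0$, then every agent has utility zero. By (a), some IR
allocation gives every agent positive utility, so $f$ is not $\alpha$-PO.
\item If $0<P(\sigma)<1/\alpha$, then every agent has positive expected utility.
Conditioning $f(I_\sigma)$ on a nonzero utility vector multiplies all of these
utilities by $1/P(\sigma)>\alpha$, so again $f$ is not $\alpha$-PO.
\end{enumerate}
A sequence of length $k$ is extended by at most $(n-k)!$ permutations, so at least
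$|\Pi|/(n-k)!$ such sequences are extendable. By \eqref{eq:sum},
\[
\frac{|\Pi|}{(n-k)!\,\alpha}\le\beta^k(1+n\eps)^k.
\]
Letting $\eps$ tend to zero proves the lemma.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:plots}]
For $\beta>n$ there is nothing to prove, so let $\beta\le n$. We describe a type
by its \emph{net values} $w_i(v)=u_i(v)+\deg(v)$, and use the following types.
\begin{center}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lccccccc}
\toprule
 & $v_1$ & $\cdots$ & $v_{s-1}$ & $v_s$ & $v_{s+1}$ & $\cdots$ & $v_n$\\
\midrule
flexible & $\eps$ & $\cdots$ & $\eps^{s-1}$ & $\eps^s$ & $\eps^{s+1}$ & $\cdots$ & $\eps^n$\\
insists on $s$ & $-1$ & $\cdots$ & $-1$ & $\eps^s$ & $-1$ & $\cdots$ & $-1$\\
\bottomrule
\end{tabular}
\end{center}
If agent $i$ has plot $v$ and $e$ of the adjacent plots are vacant, her utility is
$w_i(v)-e$. As $w_i(v)<1$, IR requires $e=0$. The plot graph is connected, so a
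nonempty IR allocation fills all $n$ plots. It therefore has the form
$A(i)=v_{\pi(i)}$ for a permutation $\pi$.

Such an allocation is IR exactly when $\pi(i)=s$ whenever $i$ insists on $s$. In
that case agent $i$ has utility $\eps^{\pi(i)}$, under her own type and under her
flexible type. Thus (a) and (b) hold with $\Pi$ the set of all permutations.
Lemma~\ref{lem:lower} with $k=n-\lfloor\beta\rfloor$ gives
\[
\alpha\ge\frac{n!}{\lfloor\beta\rfloor!\,\beta^{\,n-\lfloor\beta\rfloor}}
=\prod_{\ell=1}^n\max\{1,\ell/\beta\},
\]
as required.\qed
\end{proof}

We now turn to agents who care only about their neighbors. Here the prizes are the
agents themselves.

\begin{theorem}\label{thm:neighbors}
Suppose that the plot graph is a cycle on $m=n\ge3$ plots, all plot values are
zero, and neighbor values are arbitrary rationals. Every IR, $\beta$-SP, and
$\alpha$-PO mechanism has
\[
\alpha\;\ge\;\frac{(n-1)!}{2^n\beta^{\,n-1}}.
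\]
\end{theorem}

\begin{proof}
We use the averaging argument of \citet{Szel43}. Each of the $(n-1)!$ directed
Hamiltonian cycles on $N$ appears in a uniformly random tournament with
probability $2^{-n}$. So some tournament $T$ on $N$ contains at least $(n-1)!/2^n$
of them. Let $\Pi$ consist of their successor maps.

The flexible type of $i$ has $\phi_{i,j}=1+\eps^j$ if $i\to j$ is an arc of $T$,
and $\phi_{i,j}=-1$ otherwise. The type that insists on $s$ is obtained from it by
setting $\phi_{i,j}=-1$ for all $j\neq s$. Fix an instance made of these types,
and say that $i$ \emph{likes} $j$ if $\phi_{i,j}>0$. This implies that $i\to j$ is
an arc of $T$, so no two agents like each other.

Consider an IR allocation. If nobody has a neighbor, then all utilities are zero,
under any of the types. Otherwise, the occupied plots have a connected component
with $c\ge2$ agents. By IR, each of them likes at least one of her neighbors. No
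edge is liked from both ends, so the component has at least $c$ edges. It must
therefore be the whole cycle, which has exactly $n$ edges.

It follows that every agent likes exactly one of her neighbors and every edge is
liked from exactly one end. Hence the likes run around the cycle in one direction,
and they define some $\pi\in\Pi$. If $i$ insists on $s$, then $\pi(i)=s$. Agent
$i$ values her successor at $1+\eps^{\pi(i)}$. Her predecessor has an arc to her
in $T$, so she values him at $-1$. Her flexible type has the same two values, and
her utility is $\eps^{\pi(i)}$.

Conversely, suppose that $\pi\in\Pi$ has $\pi(i)=s$ whenever $i$ insists on $s$.
Placing the agents around the cycle in the order given by $\pi$ yields an IR
allocation with utilities $\eps^{\pi(i)}$. Thus (a) and (b) hold, and we apply
Lemma~\ref{lem:lower} with $k=n-1$.\qed
\end{proof}

\section{Limits of the Impossibility}

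We next construct mechanisms that match Theorem~\ref{thm:plots} exactly for
$\beta=1$, and match both lower bounds up to a factor $e^{O(n)}$ for all
$\beta\in[1,n]$.

\begin{theorem}\label{thm:upper}
Let $m=n$, let the plot graph be arbitrary, and let $\delta\in[0,1]$.
\begin{enumerate}
\item If neighbor values are nonnegative, there is an IR, $n^\delta$-SP, and
$(n!)^{1-\delta}$-PO mechanism.
\item For unrestricted values, there is an IR, $n^\delta$-SP, and
$(n!\,e^{2\sqrt n})^{1-\delta}$-PO mechanism.
\end{enumerate}
\end{theorem}

Call a list $g_1,\dots,g_K$ of deterministic IR and SP mechanisms a \emph{cover}
if, for every instance $I$ and every IR allocation $A$, there is a $k$ such that
all agents weakly prefer $g_k(I)$ to $A$. We randomize over a cover. The
probabilities depend on the reports, but we cap the total probability of every
subset of the cover, which limits what a lie can achieve.

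\begin{lemma}\label{lem:upper}
If there is a cover of size $K$, then for every $\delta\in[0,1]$ there is an IR,
$n^\delta$-SP, and $K^{1-\delta}$-PO mechanism.
\end{lemma}

\begin{proof}
Let $h(0)=0$ and $h(r)=(r/K)^{1-\delta}$ for real $r>0$. This function is
nondecreasing and concave, so the increments $d_r=h(r)-h(r-1)$ satisfy
$d_1\ge\dots\ge d_K\ge0$. Write $x(S)=\sum_{k\in S}x_k$ and define
\[
X=\bigl\{x\in\mathbb{R}^K_{\ge0}:\ x(S)\le h(|S|)\text{ for all }
S\subseteq\{1,\dots,K\}\bigr\}.
\]
The set $X$ is compact and does not depend on the instance. Since $h(K)=1$, each
$x\in X$ describes a lottery: run $g_k$ with probability $x_k$, and return the
empty allocation with the remaining probability.

Given an instance $I$, let $a_{ik}=U_i(g_k(I))\ge0$ and
$a_i=(a_{i1},\dots,a_{iK})$. For each agent $i$, sort the indices $k$ by
nonincreasing $a_{ik}$, breaking ties by index, and let $r_i(k)$ be the position
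of $k$. Put
\[
y_k=n^{-\delta}\max_{i\in N}d_{r_i(k)}.
\]

\begin{claim}
We have $y\in X$, and $a_i\cdot z\le n^\delta\,a_i\cdot y$ for all $i\in N$ and
$z\in X$.
\end{claim}

For the first part, split a set $S$ into $S_1,\dots,S_n$ by assigning each
$k\in S$ to an agent who attains the maximum in $y_k$. The positions $r_i(k)$ for
$k\in S_i$ are distinct, so
$\sum_{k\in S_i}d_{r_i(k)}\le d_1+\dots+d_{|S_i|}=h(|S_i|)$. By concavity,
\[
y(S)\le n^{-\delta}\sum_{i\in N}h(|S_i|)\le n^{1-\delta}\,h(|S|/n)=h(|S|).
\]

The second part is the greedy bound for polymatroids \citep{Edmo70}. Let
$b_1\ge\dots\ge b_K$ be the sorted entries of $a_i$, let $b_{K+1}=0$, and let
$R_r=\{k:r_i(k)\le r\}$. Then
\[
a_i\cdot z=\sum_{r=1}^K(b_r-b_{r+1})\,z(R_r)
\le\sum_{r=1}^K(b_r-b_{r+1})\,h(r)=\sum_{r=1}^Kb_rd_r .
\]
The last sum equals $\sum_k a_{ik}d_{r_i(k)}$, which is at most
$n^\delta a_i\cdot y$. This proves the claim.

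Our mechanism chooses an $x$ that maximizes $\sum_ia_i\cdot x$ subject to $x\in X$
and $a_i\cdot x\ge a_i\cdot y$ for all $i$. The program is feasible because
$y\in X$. The mechanism is IR because each $g_k$ is IR.

Suppose that $i$ misreports, which leads to an instance $I'$ and a vector
$x'\in X$. Each $g_k$ is SP, so her true utility for $g_k(I')$ is at most
$a_{ik}$. Her expected utility is thus at most
$a_i\cdot x'\le n^\delta a_i\cdot y\le n^\delta a_i\cdot x$. Hence the mechanism
is $n^\delta$-SP.

Finally, suppose that a lottery $q$ over IR allocations has
$U_i(q)\ge K^{1-\delta}a_i\cdot x$ for all $i$, with one inequality strict.
Replace each allocation in $q$ by some $g_k(I)$ that all agents weakly prefer.
This gives a probability vector $q'\in\mathbb{R}^K$ with $a_i\cdot q'\ge U_i(q)$
for all $i$. The vector $z=q'/K^{1-\delta}$ has total weight $h(1)$, so it lies in
$X$. It satisfies $a_i\cdot z\ge a_i\cdot x$ for all $i$, with one inequality
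strict. This contradicts the choice of $x$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
For the first part we give a cover of size $n!$, using an idea from cost sharing
\citep{MoSh01}. Fix a bijection $B:N\to\V$. Call a set of agents \emph{viable} if
the restriction of $B$ to that set is IR. Since neighbor values are nonnegative, a
union of viable sets is viable. Let $g_B$ return the restriction of $B$ to the
largest viable set. All agents weakly prefer this allocation to every IR
restriction of $B$.

To see that $g_B$ is SP, suppose that a misreport gives an agent positive true
utility. The resulting restriction of $B$ is then IR under the true types, so she
weakly prefers the truthful outcome. Every allocation is a restriction of some
bijection, so the mechanisms $g_B$ form a cover.

For the second part, take one mechanism for each allocation $A$. It returns $A$ if
$A$ is IR, and the empty allocation otherwise. These mechanisms are IR and SP, and
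they form a cover. Counting allocations by the number $j$ of agents without a
plot, its size is
\[
\sum_{j=0}^n\binom nj^2(n-j)!\le n!\sum_{j=0}^n\frac{n^j}{(j!)^2}
\le n!\Bigl(\sum_{j\ge0}\frac{n^{j/2}}{j!}\Bigr)^2=n!\,e^{2\sqrt n}.
\]
Both parts now follow from Lemma~\ref{lem:upper}.\qed
\end{proof}

For $\delta=0$, the uniform lottery over the mechanisms $g_B$ suffices in the
first part. It is IR and SP, and it gives each agent at least a fraction $1/n!$ of
her highest utility in any IR allocation.

\begin{corollary}
Suppose that $m=n$, the plot graph is connected, neighbor values are nonnegative,
and plot values are unrestricted. Let $\alpha^*(\beta)$ be the infimum of all
$\alpha$ for which an IR, $\beta$-SP, and $\alpha$-PO mechanism exists. Then
\eqref{eq:main} holds for all $\beta\in[1,n]$. In particular, $\alpha^*(1)=n!$.
\end{corollary}

\begin{proof}
The product in Theorem~\ref{thm:plots} is at least $n!/\beta^n$. For the upper
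bound, write $\beta=n^\delta$. Since $n!\ge(n/e)^n$, we have
$(n!)^\delta\ge\beta^{\,n-n/\ln n}$, and Theorem~\ref{thm:upper} applies.\qed
\end{proof}

The two theorems of \citet{Aziz21} are stated in terms of unacceptable plots and
unacceptable neighbors. When vetoes are the only negative values, the loss is at
most quadratic, even if both kinds of veto are allowed. We use the payments of
\citet{Grov73}, made in the probability of getting one's favorite plot with nobody
else present. The use of the resource itself in place of money is in the spirit of
\citet{CGG13}.

\begin{theorem}\label{thm:veto}
Suppose that every value is nonnegative or $-\infty$. For every $m$ and every plot
graph, there is an IR, SP, and $\frac{n(3n-1)}2$-PO mechanism.
\end{theorem}

\begin{proof}
An agent who vetoes all plots receives nothing and is ignored below. Such an agent
cannot gain by lying, and no other agent gains by making this report. For any
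other agent $i$, let $S_i$ be the set of plots she does not veto, and let
$M_i=\max_{v\in S_i}u_i(v)$. For $v\in S_i$, put $\bar u_i(v)=u_i(v)/M_i$, or
$\bar u_i(v)=0$ if $M_i=0$. Let $D_i$ be an allocation that gives $i$ a plot of
value $M_i$ and gives the others nothing. Call $i$ and $j$ \emph{compatible} if
neither vetoes the other and there are adjacent plots $v\in S_i$ and $w\in S_j$.

We assign weights to allocations as follows.
\begin{enumerate}
\item Give weight $1$ to each $D_i$.
\item For each compatible pair $\{i,j\}$, choose adjacent plots $v\in S_i$ and
$w\in S_j$ that maximize $\bar u_i(v)+\bar u_j(w)$. Give weight $1$ to the
allocation that places $i$ on $v$, $j$ on $w$, and nobody else. Add weight
$\bar u_j(w)$ to $D_i$ and weight $\bar u_i(v)$ to $D_j$.
\end{enumerate}
The total weight is at most $Z=n+3\binom n2=n(3n-1)/2$. We divide the weights by
$Z$ and put the remaining probability on the empty allocation. This mechanism is
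IR.

If $i$ is truthful, then $Z$ times her expected utility is
\begin{equation}\label{eq:groves}
M_i+\sum_{j\text{ compatible with }i}
\Bigl(\phi_{i,j}+M_i\max_{v,w}\bigl(\bar u_i(v)+\bar u_j(w)\bigr)\Bigr),
\end{equation}
where the maximum is over adjacent $v\in S_i$ and $w\in S_j$. All terms are
nonnegative.

Suppose that $i$ misreports. If with positive probability she gets a plot or a
neighbor that she truly vetoes, her utility is $-\infty$. Otherwise, every agent
$j$ who is compatible with her under the misreport is truly compatible with her,
and the chosen plots $(v,w)$ are among those in the maximum in \eqref{eq:groves}.
The new allocation $D_i$ is worth at most $M_i$ to her. So the first step
contributes at most $M_i$, and the pair $\{i,j\}$ contributes at most
$\phi_{i,j}+M_i\bar u_i(v)+M_i\bar u_j(w)$, in terms of her true values. The total
is at most \eqref{eq:groves}, which proves SP.

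In an IR allocation, every neighbor of $i$ is compatible with her, so her utility
is at most \eqref{eq:groves}. Thus no lottery over IR allocations gives any agent
more than $Z$ times her utility under the mechanism, which is therefore
$Z$-PO.\qed
\end{proof}

The guarantee in Theorem~\ref{thm:veto} does not depend on $m$. Our last theorem
shows that this is impossible if SP must hold for every outcome of the coin
tosses. It is a quantitative form of Theorem~1 of \citet{Aziz21} that uses only
vetoes on plots.

\begin{theorem}\label{thm:universal}
Suppose that the plot graph is a perfect matching on $m$ plots, all neighbor
values equal $1$, and plot values lie in $\{0,\frac12,-\infty\}$. If a fixed
lottery over deterministic IR and SP mechanisms is $\alpha$-PO, then
$\alpha\ge m$.
\end{theorem}

\begin{proof}
Let all agents other than $1$ and $2$ veto every plot. Write $v'$ for the plot
adjacent to $v$, and let $A_v$ give $v$ to agent $1$ and $v'$ to agent $2$. In
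instance $I_v$, these two agents value their plots in $A_v$ at zero and veto all
other plots. The only IR allocation with nonzero utilities is $A_v$, so it must be
chosen with probability at least $1/\alpha$. It therefore suffices to show that a
deterministic IR and SP mechanism $g$ has $g(I_v)=A_v$ for at most one of the $m$
plots $v$.

Suppose that this holds for two plots $v\ne w$. Let the type $t_1$ have
$u_1(v)=\frac12$ and $u_1(w)=0$, and let the type $t_2$ have $u_2(w')=\frac12$ and
$u_2(v')=0$. Both types veto all other plots. If agent $1$ reports as in $I_v$ and
agent $2$ has type $t_2$, then agent $2$ can get utility $1$ by reporting as in
$I_v$. By SP, she has a neighbor when she reports $t_2$, and by IR the outcome is
then $A_v$.

At the instance $(t_1,t_2)$, agent $1$ can thus get utility $\frac32$ by reporting
as in $I_v$. The only IR allocation that gives her this much is $A_v$, so
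$g(t_1,t_2)=A_v$. Exchanging the roles of the agents gives $g(t_1,t_2)=A_w$, a
contradiction.\qed
\end{proof}

Three remarks complete the paper.

\begin{remark}[Unanimity and determinism]
The factor $n!$ is lost even when the agents agree. In the proof of
Theorem~\ref{thm:plots}, a sequence $\sigma$ of length $n$ gives an instance with
a single nonempty IR allocation, which is a first choice of every agent. Under IR
and SP, an agent cannot change its probability by changing her one positive net
value within $(0,1)$. So $P(\sigma)$ does not depend on $\eps$, and \eqref{eq:sum}
gives $\sum_\sigma P(\sigma)\le1$. On average over these $n!$ instances, the
mechanism selects the unanimous choice no more often than a blind guess would.

Deterministic IR mechanisms do worse in the setting of Theorem~\ref{thm:plots}.
For the empty sequence $\sigma$, some agent $j$ has $x_j=0$. If $\eps<1/\beta$,
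then \eqref{eq:step} gives $P(\sigma j)<1$, and hence $P(\sigma j)=0$. So no
finite pair $(\alpha,\beta)$ is achievable.
\end{remark}

\begin{remark}[Other plot graphs]
Suppose that neighbor values are nonnegative and plot values are unrestricted. Let
$s$ be the smaller of $n$ and the size of the largest component of the plot graph.
IR and SP force $\alpha\ge s!$: apply Theorem~\ref{thm:plots} to $s$ agents and a
connected set of $s$ plots, and remove the other agents and plots by vetoes. If
$m=n$, the uniform lottery over the mechanisms $g_B$ is $n^s$-PO. Indeed, each
agent has a best IR allocation that uses only one component, and $B$ extends it
with probability at least $n^{-s}$.
\end{remark}

\begin{remark}[Open questions]
For $1<\beta<n$, the two sides of \eqref{eq:main} differ by a factor
$\beta^{n/\ln n}\le e^n$, and we have not determined the exact value. When vetoes
are the only negative values, we do not know whether the factor for mechanisms
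that are SP in expectation must grow with $n$. Finally, our factorial bounds use
IR for every realized allocation. They do not cover mechanisms that are IR only in
expectation.
\end{remark}

\end{document}
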